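\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\title{\textbf{Ranking Tied Experiments under Sequential Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Liu (2026) show that large-budget and small-cost dominance of experiments both reduce to strict Kullback--Leibler (KL) dominance when no KL divergences tie, and they leave ties open. We characterize large-budget dominance for all experiments with positive, finite KL divergences. It holds if and only if either KL dominance is strict or, for every payoff table, the maximum over priors of the value of one observation is at least as high. With a single tie, dominance at any one positive budget therefore implies dominance at all budgets. The proof uses an exact formula for the minimax expected sample size needed to reproduce an experiment. Small-cost dominance behaves differently. It equals weak KL dominance when the ties form no cycle. With one cycle of length two it is not a Borel relation, so no Borel rule applied to countably many divergences can characterize it.
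\end{abstract}

\section{Introduction}

Blackwell (1951, 1953) ranks two experiments by asking whether one observation of the first is worth at least as much as one observation of the second to every decision maker. Li and Liu (2026), henceforth LL, pose this question for a decision maker who can draw many observations and chooses when to stop. Under \emph{large-budget dominance}, $F$ is at least as valuable as $G$ in all decision problems once the budget on the expected sample size passes a common threshold. Under \emph{small-cost dominance}, $F$ is at least as valuable in each problem once observations are cheap enough.

Let $I_{ij}(E)$ be the Kullback--Leibler (KL) divergence of state $i$ from state $j$ under experiment $E$. The main theorem of LL assumes that $I_{ij}(F)\ne I_{ij}(G)$ for all $i\ne j$ and that log-likelihood ratios have second moments. It states that each order then holds exactly when $I_{ij}(F)>I_{ij}(G)$ for all $i\ne j$. LL show by example that weak inequalities do not suffice for large-budget dominance, and they list the characterization under ties as an open question. Ties arise naturally. Adding to an experiment a measurement that is silent about some pair of states creates one, and so does calibrating two sources to supply evidence at the same rate.

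Our first main result, Theorem~\ref{thm:rank}, removes both assumptions for large-budget dominance. For a payoff table, call the maximum over priors of the value of one observation the experiment's \emph{peak value}. Then $F$ large-budget dominates $G$ if and only if either KL dominance is strict or $F$ has a weakly higher peak value for every payoff table. In the second case, $F$ is better at every budget. If neither condition holds, the comparison fails at every positive budget. Thus one tie, among any number of strict inequalities, makes the size of the budget irrelevant. The theorem extends to menus of experiments among which the decision maker chooses adaptively, which is another question raised by LL.

Our second main result, Theorem~\ref{thm:repro}, explains why peak values appear. The smallest $r$ such that a target experiment can be generated exactly from $F$, with at most $r$ expected observations in every state, is the supremum over payoff tables of the ratio of the two peak values. This formula has no remainder term.

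Our third main result, Theorem~\ref{thm:small}, concerns small-cost dominance. If the tied ordered pairs contain no directed cycle, weak KL dominance is necessary and sufficient. The two orders therefore separate at the first tie. If two states are tied in both directions, small-cost dominance is not a Borel relation. For this order, the open question has a negative answer: no criterion of the kind used in this literature can cover all pairs.

\subsection{Related literature}

The closest work is LL, whose model and orders we adopt. Our proof that strict KL dominance suffices uses their accept-or-abandon tests and their diagonally dominant linear system, in dual form. Peng and Cheng (2026) also study experiments with equal KL divergences. They determine the order of the excess sample size in identification problems with menus, whereas we ask for an exact inequality in every decision problem. Moscarini and Smith (2002) and Mu, Pomatto, Strack, and Tamuz (2021) rank experiments at large fixed sample sizes. Greenshtein (1996) and Greenshtein and Torgersen (1997) compare sequential experiments and their expected sample sizes.

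Theorem~\ref{thm:repro} combines Blackwell's theorem with concavification, as used by Kamenica and Gentzkow (2011). The marginal value of one signal given another is studied by B\"orgers, Hernando-Veciana, and Kr\"ahmer (2013), and the cost of sequential replication by Bloedel and Zhong (2025). Describing a stopping rule by its occupation measure is standard in Skorokhod embedding (Rost, 1971). Proposition~\ref{prop:connected} uses a random-walk analogue of the Poisson equation of D\"oring, Gonon, Pr\"omel, and Reichmann (2019).

For small costs, the first-order expansion goes back to Chernoff (1959) and Kiefer and Sacks (1963), and the reduction to one-sided tests to Lorden (1977). We prove the versions we need. Our counterexamples are built from their Wiener--Hopf factors (Feller, 1971, Chapter XII), as Vigon (2002) does for L\'evy processes.

Section~\ref{sec:example} gives an example and Section~\ref{sec:model} the model. Section~\ref{sec:rank} characterizes large-budget dominance, Section~\ref{sec:repro} treats exact reproduction, and Section~\ref{sec:small} treats small-cost dominance. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

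\section{A Motivating Example}\label{sec:example}

We vary the labeling example of LL. There are two states. A crowd label is correct with probability $3/4$. A label from the expert pool is blank with probability $1-\alpha$, and is otherwise correct with probability $p>3/4$. Choose $\alpha$ so that
\[
\alpha(2p-1)\log\frac p{1-p}=\frac12\log3 .
\]
The pools then have equal KL divergences in both directions, and the theorem of LL does not apply.

\begin{table}[ht]
\centering
\caption{Expert pools tied with the crowd pool}\label{tab:example}
\begin{tabular}{@{}cccl@{}}
\toprule
Accuracy $p$ & Odds & Share $\alpha$ & Large-budget ranking\\
\midrule
$9/10$ & $9$ & $5/16$ & crowd dominates\\
$19/20$ & $19$ & $\approx0.207$ & incomparable\\
$27/28$ & $27$ & $7/39$ & crowd dominates\\
\bottomrule
\end{tabular}
\end{table}

Suppose the odds $p/(1-p)$ equal $3^k$ for an integer $k$. Buying crowd labels until one state leads by $k$ produces an expert label exactly, and by Wald's identity it takes $1/\alpha$ labels on average. Doing this with probability $\alpha$, and reporting a blank otherwise, imitates one draw from the expert pool with one crowd label on average. The crowd pool is therefore at least as good at every budget.

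For any other odds, such an imitation must discard some evidence, because the likelihood ratio of a string of crowd labels is a power of $3$. One might expect this waste to stop mattering when the budget is large. It does not. Theorem~\ref{thm:rank} and Corollary~\ref{cor:lossless} show that, at every positive budget, each pool is strictly better in some decision problem. Table~\ref{tab:example} lists three cases.

\section{Model}\label{sec:model}

\subsection{Environment}

The states are $\Theta=\{0,\dots,K-1\}$, with $K\ge2$. An experiment $E=(E_i)_{i\in\Theta}$ is a family of distributions on a standard Borel space, and $I_{ij}(E):=\int\log(dE_i/dE_j)\,dE_i$. A \emph{source} is an experiment that satisfies the following condition.

\begin{assumption}\label{ass}
$0<I_{ij}(E)<\infty$ for all $i\ne j$.
\end{assumption}

This is the assumption of LL without its second-moment requirement. Given the state, observations from a source are independent. A \emph{policy} $(T,Z)$ consists of a stopping time $T$, with finite mean in every state, and a signal $Z$ issued at time $T$. Both may use independent randomization. The policy \emph{generates} the experiment formed by the laws of $Z$. We write $\Prob_i$ and $\E_i$ in state $i$, and $\Prob^\mu$ and $\E^\mu$ for their averages under a prior $\mu$. The log-likelihood ratio of $i$ against $j$ after $t$ observations is $S_{ij}(t)$.

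A \emph{tie} between $F$ and $G$ is an ordered pair $(i,j)$ of distinct states with $I_{ij}(F)=I_{ij}(G)$. \emph{Weak KL dominance} of $F$ over $G$ means $I_{ij}(F)\ge I_{ij}(G)$ for all $i\ne j$.

\subsection{Large-budget and small-cost dominance}

A \emph{payoff table} is a function $u:\mathcal A\times\Theta\to\R$ with $\mathcal A$ finite. A decision problem is a pair $\cD=(\mu,u)$ with $\mu\in\Delta(\Theta)$. Taking suprema over policies $(T,a)$ for $E$, define
\[
V_n(E;\cD):=\sup_{\E^\mu T\le n}\sum_i\mu_i\E_i[u(a,i)],\qquad
W_c(E;\cD):=\sup\sum_i\mu_i\E_i[u(a,i)-cT].
\]

\begin{definition}[LL]
$F$ \emph{large-budget dominates} $G$ if there is $\bar n$ such that $V_n(F;\cD)\ge V_n(G;\cD)$ for all $\cD$ and $n\ge\bar n$. $F$ \emph{small-cost dominates} $G$ if each $\cD$ has a $\bar c_\cD>0$ such that $W_c(F;\cD)\ge W_c(G;\cD)$ for $0<c<\bar c_\cD$.
\end{definition}

\subsection{Peak-value dominance}

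For $p\in\R_+^K$, let $U(p):=\max_a\sum_ip_iu(a,i)$. If $E_i$ has density $e_i$ with respect to a measure $\nu$, the value of one observation and the \emph{peak value} are
\[
v(E;p,u):=\int U\bigl((p_ie_i(x))_i\bigr)\,\nu(dx)-U(p),\qquad
\|E\|_u:=\max_{\mu\in\Delta(\Theta)}v(E;\mu,u).
\]
The function $v$ is nonnegative, continuous, and positively homogeneous in $p$.

\begin{definition}
$F$ \emph{peak-value dominates} $G$ if $\|F\|_u\ge\|G\|_u$ for every payoff table $u$.
\end{definition}

The peak value is the highest price at which someone with payoffs $u$ would buy one observation. Blackwell's order compares $v(F;\cdot,u)$ and $v(G;\cdot,u)$ pointwise. Peak-value dominance compares only their maxima.

\section{Ranking Experiments}\label{sec:rank}

\subsection{The ranking theorem}

\begin{theorem}[Ranking of experiments]\label{thm:rank}
Let $F$ and $G$ be sources. Then $F$ large-budget dominates $G$ if and only if at least one of the following holds:
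\begin{enumerate}[label=\textup{(\alph*)}]
\item $I_{ij}(F)>I_{ij}(G)$ for all $i\ne j$;
\item $F$ peak-value dominates $G$.
\end{enumerate}
Under \textup{(b)}, $V_n(F;\cD)\ge V_n(G;\cD)$ for every $\cD$ and every $n\ge0$. If neither condition holds, then for every $n>0$ some $\cD$ has $V_n(F;\cD)<V_n(G;\cD)$.
\end{theorem}

Necessity is the main step. Suppose that $(0,1)$ is a tie and that $G$ has the higher peak value $\|G\|_u>\|F\|_u=:c$ for some $u$. At a suitable prior, one observation of $G$ is worth more than $c$, while no policy for $F$ gains more than $c$ per observation. This is an advantage for $G$ at small budgets only.

To carry it to a large budget, we add one action: a bet on state $0$ that is ruinous unless the evidence for $0$ is overwhelming. Observations spent on the bet are spent almost entirely in state $0$, since the attempt is abandoned quickly in other states. Because of the tie, we can set the stakes so that these observations earn about $c$ each with either source. The bet absorbs the rest of the budget, and the advantage of $G$ survives.

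Condition (b) has a simple consequence.

\begin{corollary}[No evidence is lost at a tie]\label{cor:lossless}
If $F$ peak-value dominates $G$, then weak KL dominance holds. Moreover, some policy $(N,Y)$ for $F$ generates $G$, has $\E_iN\le1$ in every state, and satisfies $S_{ij}(N)=\log(dG_i/dG_j)(Y)$ almost surely for every tie $(i,j)$.
\end{corollary}

Without ties, (b) thus implies (a), and we recover the large-budget criterion of LL. In Section~\ref{sec:example}, the corollary shows that the crowd pool dominates only if the expert odds are a power of $3$. It also shows that the expert pool never dominates, since $3$ is not an integer power of a larger number.

\subsection{Connected ties}

Call the ties \emph{connected} if, ignoring their directions, they form a connected graph on $\Theta$. With two states, any tie is enough. For $s$ in the interior of $\Delta(\Theta)$, let $h_E(s):=\int\prod_ie_i^{s_i}\,d\nu$ be the Hellinger transform.

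\begin{proposition}[An explicit criterion]\label{prop:connected}
Suppose that weak KL dominance holds and the ties are connected. Then $F$ large-budget dominates $G$ if and only if there is a positive measure $q$ on $\R^{K-1}$ with
\begin{equation}\label{eq:ratio}
\frac{1-h_G(s)}{1-h_F(s)}=\int\exp\Bigl(\sum_{j\ge1}s_jx_j\Bigr)q(dx)\qquad\text{for all interior }s.
\end{equation}
In that case $h_F\le h_G$.
\end{proposition}

With two states, $h_F\le h_G$ implies that $F$ has weakly higher Chernoff information. LL show that the sequential ranking can be opposite to the Chernoff ranking. With two states and a tie, this cannot happen for large-budget dominance.

\subsection{Menus of experiments}

A \emph{menu} is a nonempty finite set of sources. A policy for a menu also chooses, after each history, which member to sample next. The definitions of $V_n$ and large-budget dominance carry over. Let $\|\cF\|_u:=\max_{F\in\cF}\|F\|_u$. A \emph{mixture} of $\cF$ draws a member with fixed probabilities and reports its name and one observation. Its KL divergences are the corresponding averages.

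\begin{proposition}[Ranking of menus]\label{prop:menus}
Theorem~\ref{thm:rank} holds for menus $\cF$ and $\cG$, with the two conditions read as follows:
\begin{enumerate}[label=\textup{(\alph*)}]
\item for each $G\in\cG$ and each state $i$, some mixture $F^i$ of $\cF$ has $I_{ij}(F^i)>I_{ij}(G)$ for all $j\ne i$;
\item $\|\cF\|_u\ge\|\cG\|_u$ for every $u$.
\end{enumerate}
\end{proposition}

\section{Exact Reproduction}\label{sec:repro}

\subsection{The reproduction theorem}

Write $Q\otimes F$ for the experiment that gives conditionally independent observations of $Q$ and $F$.

\begin{theorem}[Exact cost of reproduction]\label{thm:repro}
Let $F$ be a source, $H$ any experiment, and $r>0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item some policy $(N,Y)$ for $F$ generates $H$ with $\E_iN\le r$ in every state;
\item $\|H\|_u\le r\|F\|_u$ for every payoff table $u$;
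\item there is an experiment $Q$ such that, for all $\mu$ and $u$,
\[
v(H;\mu,u)\le r\bigl[v(Q\otimes F;\mu,u)-v(Q;\mu,u)\bigr].
\]
\end{enumerate}
\end{theorem}

With $r=1$, the theorem gives two more readings of condition (b). One observation of $G$ can be imitated with one observation of $F$ on average. Equivalently, there is a single piece of background information given which the marginal value of $F$ is always at least the stand-alone value of $G$.

\subsection{How exact reproduction works}

A policy gains at most the peak value per observation, so (i) implies (ii). A separation argument turns (ii) into (iii). Condition (iii) is a Blackwell comparison between two mixtures, with $Q$ appearing on both sides. The resulting garbling serves as a machine with a memory: it takes a signal of $Q$ and a fresh observation of $F$, and returns either a new signal of $Q$ or a signal of $H$. Running it until it returns a signal of $H$ gives (i).

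Both sufficiency claims in Theorem~\ref{thm:rank} follow. Under (b), we imitate the observations of $G$ one at a time. Under (a), we verify (ii) for a block of $m$ observations of $G$ with $r<m$, and imitate them block by block.

\section{Small-Cost Dominance with Ties}\label{sec:small}

Regard each tie $(i,j)$ as an arrow from $i$ to $j$. A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking initial segments. Trees form a compact metrizable space under pointwise convergence of indicator functions. Experiments on a given signal space carry the Borel structure generated by the maps $E\mapsto E_i(A)$.

\begin{theorem}[Small-cost dominance]\label{thm:small}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For sources, small-cost dominance implies weak KL dominance. If the ties contain no directed cycle, the converse holds.
\item For every $K\ge2$ there are a source $F$ and sources $G^\cT$, indexed by trees and continuous in $\cT$ in total variation, with the following properties. All log-likelihood ratios have finite second moments. The $G^\cT$ have the same KL divergences, $F$ weakly KL dominates them, and the only ties are $(0,1)$ and $(1,0)$. Finally,
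\[
F\text{ small-cost dominates }G^\cT\iff\cT\text{ has no infinite branch}.
\]
Consequently, the set of sources that $F$ small-cost dominates is not Borel.
\end{enumerate}
\end{theorem}

Part (a) holds because, without a cycle, the support of any prior contains a state that is tied with no other state in the support. There $F$ saves a first-order amount of sampling. Unlike in Theorem~\ref{thm:rank}, the problem is fixed before the limit is taken, so this saving cannot be made negligible.

For an example in which the orders differ, let $F$ be the crowd pool. The binary experiment with success probabilities $1/2$ and $1/100$ has $I_{01}\approx1.61$ and $I_{10}\approx0.64$. Let $G$ mix it with blanks so that $I_{01}(G)=\frac12\log3$. The only tie is $(0,1)$, and $F$ small-cost dominates $G$. But $G$ has a signal with likelihood ratio $50$, so large-budget dominance fails by Theorem~\ref{thm:rank} and Corollary~\ref{cor:lossless}.

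Part (b) holds because, with a cycle, the comparison can turn on remainders that vanish as $c\downarrow0$. We design these remainders so that a decision problem favors $G^\cT$ at arbitrarily small costs exactly when its payoffs encode a branch of $\cT$. It follows that small-cost dominance cannot be decided by any Borel rule applied to countably many Borel statistics of the two experiments. This excludes criteria based on KL divergences, R\'enyi divergences, moments, and any sequence of Borel expansion coefficients.

\section{Concluding Remarks}\label{sec:conclusion}

Large-budget dominance is the union of strict KL dominance and peak-value dominance. The first relation needs a large budget, and the second holds at all budgets. Small-cost dominance agrees with weak KL dominance when the ties are acyclic, and has no Borel characterization in general.

We leave two cases open. The experiments in Theorem~\ref{thm:small}(b) have a continuum of signals, so small-cost dominance with cyclic ties may still have a usable criterion for finitely many signals. We also do not treat sources with zero or infinite KL divergences.

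\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Blackwell, D. (1951): ``Comparison of Experiments,'' \emph{Proc. Second Berkeley Symposium}, 93--102.
\item Blackwell, D. (1953): ``Equivalent Comparisons of Experiments,'' \emph{Ann. Math. Statist.}, 24, 265--272.
\item Bloedel, A., and W. Zhong (2025): ``The Cost of Optimally Acquired Information,'' working paper.
\item B\"orgers, T., A. Hernando-Veciana, and D. Kr\"ahmer (2013): ``When Are Signals Complements or Substitutes?'' \emph{J. Econ. Theory}, 148, 165--195.
\item Chernoff, H. (1959): ``Sequential Design of Experiments,'' \emph{Ann. Math. Statist.}, 30, 755--770.
\item D\"oring, L., L. Gonon, D. Pr\"omel, and O. Reichmann (2019): ``On Skorokhod Embeddings and Poisson Equations,'' \emph{Ann. Appl. Probab.}, 29, 2302--2337.
\item Feller, W. (1971): \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, Wiley.
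\item Greenshtein, E. (1996): ``Comparison of Sequential Experiments,'' \emph{Ann. Statist.}, 24, 436--448.
\item Greenshtein, E., and E. Torgersen (1997): ``Statistical Information and Expected Number of Observations for Sequential Experiments,'' \emph{J. Statist. Plann. Inference}, 59, 229--240.
\item Kamenica, E., and M. Gentzkow (2011): ``Bayesian Persuasion,'' \emph{Amer. Econ. Rev.}, 101, 2590--2615.
\item Kechris, A. (1995): \emph{Classical Descriptive Set Theory}, Springer.
\item Kiefer, J., and J. Sacks (1963): ``Asymptotically Optimum Sequential Inference and Design,'' \emph{Ann. Math. Statist.}, 34, 705--750.
\item Li, Z., and T. Liu (2026): ``Ranking Experiments under Sequential Sampling,'' arXiv:2608.19897.
\item Lorden, G. (1977): ``Nearly-Optimal Sequential Tests for Finitely Many Parameter Values,'' \emph{Ann. Statist.}, 5, 1--21.
\item Moscarini, G., and L. Smith (2002): ``The Law of Large Demand for Information,'' \emph{Econometrica}, 70, 2351--2366.
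\item Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2021): ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again,'' \emph{Econometrica}, 89, 475--506.
\item Peng, C., and J. Cheng (2026): ``Beyond KL Divergence in Sequential Experiment Design,'' arXiv:2612.34882.
\item Rost, H. (1971): ``The Stopping Distributions of a Markov Process,'' \emph{Invent. Math.}, 14, 1--16.
\item Vigon, V. (2002): \emph{Simplifiez vos L\'evy en titillant la factorisation de Wiener--Hopf}, thesis, INSA Rouen.
\end{list}}

\part*{Appendix}
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries}

We prove Theorems~\ref{thm:rank} and~\ref{thm:repro} for menus. A single source is a menu with one member. For a menu, each increment of $S_{ij}$ is computed from the member that was sampled.

We use Wald's identity and two standard facts. For any policy, $e^{-S_{ij}(T)}$ is the density of $\Prob_j$ with respect to $\Prob_i$ on the information available at time $T$. Also, $\Prob_j(\sup_tS_{ij}(t)\ge b)\le e^{-b}$.

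\begin{lemma}[Gain per observation]\label{lem:gain}
Every policy $(T,a)$ for $\cF$ satisfies $\sum_i\mu_i\E_iu(a,i)\le U(\mu)+\|\cF\|_u\,\E^\mu T$.
\end{lemma}

\begin{proof}
Let $p_t$ be the posterior. If $F$ is sampled next, the conditional mean of $U(p_{t+1})-U(p_t)$ is $v(F;p_t,u)\le\|\cF\|_u$. Sum up to $T\wedge t$ and let $t\to\infty$, using that $U$ is bounded on $\Delta(\Theta)$. The policy's payoff is at most $\E^\mu U(p_T)$.
\end{proof}

\begin{lemma}[Passage times and tests]\label{lem:test}
For a source $E$ and $\varepsilon\in(0,1/4]$, there is $C<\infty$ such that the following hold for every state $i$ and all levels $b_j\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For nonempty $J\subseteq\Theta\setminus\{i\}$, the first time $\tau$ at which $S_{ij}\ge b_j$ for all $j\in J$ satisfies $\E_i\tau\le(1+\varepsilon)\max_{j\in J}b_j/I_{ij}(E)+C$.
\item There is a policy, called a test for $i$, that stops at a time $\sigma$ and accepts or rejects, such that, for $j\ne i$,
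\begin{align*}
\Prob_i(\textup{accept})&\ge1-\varepsilon,&
\Prob_j(\textup{accept})&\le\varepsilon e^{-b_j}/K,\\
\E_i\sigma&\le(1+\varepsilon)\max_{l\ne i}b_l/I_{il}(E)+C,&
\E_j\sigma&\le C.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the $L^1$ law of large numbers, there are $m$ and $M>0$ such that $Y:=M\wedge\min_{j\in J}S_{ij}(m)/I_{ij}(E)$ has $\E_iY\ge m/(1+\varepsilon)$. Successive blocks of $m$ observations give independent copies of $Y$. All levels are met once their sum reaches $t:=\max_{j\in J} b_j/I_{ij}(E)$. By Wald's identity, this takes at most $(t+M)/\E_iY$ blocks on average.

(ii) Let $\lambda:=\log(K/\varepsilon)$. Accept as soon as $S_{ij}\ge b_j+\lambda$ for all $j\ne i$, and reject as soon as $S_{ji}\ge\lambda$ for some $j\ne i$. Part (i), applied in state $i$ to the first condition and in state $j$ to the second, bounds the durations after enlarging $C$. The maximal inequality bounds the probabilities.
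\end{proof}

\begin{lemma}[Imitation in blocks]\label{lem:block}
Suppose that, for each $G\in\cG$, some policy for $\cF$ generates $G^{\otimes m}$ with at most $\theta m$ expected observations in every state. Then for each policy $(T,Z)$ for $\cG$, some policy $(N,Y)$ for $\cF$ generates the same experiment with $\E_iN\le\theta\bigl(\E_iT+(m-1)|\cG|\bigr)$ for all $i$.
\end{lemma}

\begin{proof}
Keep a stock of simulated observations for each $G$, and feed them to $(T,Z)$ in order. When an observation is requested from an empty stock, refill it by a fresh run of the corresponding policy. The observations fed to $(T,Z)$ have the correct law. The number $R$ of runs satisfies $mR\le T+(m-1)|\cG|$. Whether a run takes place, and for which $G$, is decided before it starts. Hence $\E_iN\le\theta m\,\E_iR$.
\end{proof}

\section{Proof of Theorem~\ref{thm:repro}}

For a menu $\cF$, condition (iii) is read as follows: the signal of $Q$ names a member of $\cF$, and $Q\otimes\cF$ adds one observation of that member. Lemma~\ref{lem:gain} shows that (i) implies (ii).

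\paragraph{(ii) implies (iii).}
Let $\mu^\circ$ be the uniform prior. Let $\mathcal M$ be the compact convex set of probability measures $Q$ on $\Delta(\Theta)\times\cF$ whose first marginal has mean $\mu^\circ$. Define the continuous affine functions
\[
\Phi_u(Q):=r\int v(F;p,u)\,Q(dp,dF)-v(H;\mu^\circ,u).
\]

We first show that $\max_{\mathcal M}\Phi_u\ge0$ for each $u$. The maximum of the integral is the concave envelope at $\mu^\circ$ of $g(p):=\max_Fv(F;p,u)$. So if the claim fails, there is $\kappa\in\R^K$ with
\[
g(p)\le\kappa\cdot p\quad\text{on }\R^K_+,\qquad r\,\kappa\cdot\mu^\circ<v(H;\mu^\circ,u).
\]
Since $g\ge0$, we have $\kappa\ge0$, and we may raise $\kappa$ slightly to make all coordinates positive. Put $u'(a,i):=u(a,i)/\kappa_i$. Then $v(E;p,u')=v(E;(p_i/\kappa_i)_i,u)$ for any $E$, so $\|\cF\|_{u'}\le1$. At the prior $p_i=\kappa_i\mu_i^\circ/(\kappa\cdot\mu^\circ)$, we get $v(H;p,u')=v(H;\mu^\circ,u)/(\kappa\cdot\mu^\circ)>r$. This contradicts (ii).

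The functions $\Phi_u$ form a convex cone, because adding two payoff tables on the product of their action sets adds the functions $U$. Suppose finitely many of the closed sets $\{\Phi_u\ge0\}$ had empty intersection. Separating the image of $\mathcal M$ from the nonnegative orthant would give a nonnegative combination of the $\Phi_u$ that is negative on all of $\mathcal M$, which we have ruled out. By compactness, one $Q$ has $\Phi_u(Q)\ge0$ for all $u$.

View $Q$ as the experiment with $Q_i(dp,dF):=Kp_i\,Q(dp,dF)$. Under $\mu^\circ$, the signal $(p,F)$ induces the posterior $p$, so $\Phi_u(Q)\ge0$ is the inequality in (iii) at $\mu^\circ$. Replacing $u(a,i)$ by $K\mu_iu(a,i)$ gives it at any prior $\mu$.

\paragraph{(iii) implies (i).}
We use the theorem of Blackwell (1953): with finitely many states and standard Borel signal spaces, if one experiment is at least as valuable as another in every finite decision problem, then a state-independent Markov kernel maps the first to the second.

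Consider the mixture of a blank signal $\varnothing$ and $Q\otimes\cF$, and the mixture of $H$ and $Q$, both with weights proportional to $(1,r)$. By (iii), the first is at least as valuable as the second. Let $\mathcal Y$ and $\mathcal Q$ be the signal spaces of $H$ and $Q$. We obtain a kernel $M$ into their disjoint union such that
\begin{equation}\label{eq:machine}
M(\varnothing,\cdot)+r\,(Q\otimes\cF)_iM=H_i+rQ_i\qquad\text{for every }i.
\end{equation}
Start by drawing from $M(\varnothing,\cdot)$. If the draw lies in $\mathcal Y$, stop and report it. If it is $z\in\mathcal Q$, take an observation $x$ of the member named by $z$, draw from $M((z,x),\cdot)$, and repeat.

Fix $i$. Let $m_t$ be the law of the current element of $\mathcal Q$ after $t$ observations, on the event $\{N>t\}$. Restricting \eqref{eq:machine} to $\mathcal Q$ shows by induction that $m_0+\dots+m_t\le rQ_i$. Hence $\E_iN=\sum_tm_t(\mathcal Q)\le r$. Restricting \eqref{eq:machine} to $\mathcal Y$ then shows that the law of the report is at most $H_i$. Since $N$ is finite almost surely, this law has mass one and equals $H_i$.\qed

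\section{Proofs for Section~\ref{sec:rank}}

We prove Proposition~\ref{prop:menus}, which contains Theorem~\ref{thm:rank}. Subtracting a function of the state from $u$ does not change $v$. So, given $(\mu,u)$, we may \emph{normalize} $u$ so that an action $a_0$ that is optimal at $\mu$ pays zero in every state. Then $U(\mu)=0$.

\subsection{Sufficiency}

Under (b), Theorem~\ref{thm:repro} and Lemma~\ref{lem:block}, with $m=\theta=1$, give dominance at every budget.

Suppose (a) holds and fix $G\in\cG$. Let $\rho:=\max_{k\ne j}I_{kj}(G)/I_{kj}(F^k)<1$, and choose $\varepsilon\le1/4$ with $(1+4\varepsilon)(1+\varepsilon)\rho<1$. Take a normalized problem $(\mu,u)$ and define the sublinear function $\varphi(h):=U((\mu_ih_i)_i)\ge0$.

Fix $h\in\R^K$ with positive coordinates. For each state $k$, run the test for $k$ from Lemma~\ref{lem:test}, with source $F^k$ and levels $b_j=\log^+(h_k/h_j)$. Let $p^k$ be its vector of acceptance probabilities. Choosing the best action upon acceptance, and $a_0$ upon rejection, pays $\varphi(p^k)$. By Lemma~\ref{lem:gain},
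\[
\varphi(p^k)\le\|\cF\|_u\Bigl[(1+\varepsilon)\mu_k\max_{j\ne k}\frac{\log^+(h_k/h_j)}{I_{kj}(F^k)}+C\Bigr].
\]
Following LL, consider the matrix $\Lambda_{jk}:=h_kp^k_j/h_j$. Its diagonal entries lie in $[1-\varepsilon,1]$ and its other entries in $[0,\varepsilon/K]$. Thus $\|\mathrm{Id}-\Lambda\|_\infty\le2\varepsilon$, and $w:=\Lambda^{-1}\one$ satisfies $|w_k-1|\le4\varepsilon\le1$. Since $h=\sum_kw_kh_kp^k$, sublinearity gives
\[
\varphi(h)\le(1+4\varepsilon)\sum_kh_k\,\varphi(p^k).
\]
Combine the two bounds, let $h$ be the vector of densities of $G^{\otimes m}$, and integrate:
\[
v(G^{\otimes m};\mu,u)\le(1+4\varepsilon)\|\cF\|_u\Bigl[(1+\varepsilon)\max_k\E_k\max_{j\ne k}\frac{S_{kj}(m)^+}{I_{kj}(F^k)}+KC\Bigr],
\]
where $S_{kj}$ is now computed from $G$. The bracket does not depend on $(\mu,u)$. By the $L^1$ law of large numbers, the expectation in it is at most $(\rho+o(1))m$.

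Since $\cG$ is finite, there are therefore $m$ and $\theta<1$ with $\|G^{\otimes m}\|_u\le\theta m\|\cF\|_u$ for all $u$ and all $G\in\cG$. By Theorem~\ref{thm:repro} and Lemma~\ref{lem:block}, dominance holds at every $n$ with $\theta(n+(m-1)|\cG|)\le n$, hence at all large $n$.

\subsection{Necessity}

Suppose that (a) and (b) both fail, and fix $n>0$. Say that (a) fails for $G\in\cG$ in state $0$. By the minimax theorem, there are probability weights $(\pi_j)_{j\ne0}$ with
\[
\sum_j\pi_jI_{0j}(F)\le I:=\sum_j\pi_jI_{0j}(G)\qquad\text{for all }F\in\cF.
\]
Since (b) fails, there are $G'\in\cG$, a prior $\mu$, and a normalized table $u$ with
\[
v(G';\mu,u)=c+\eta,\qquad c:=\|\cF\|_u,\quad\eta>0.
\]
By continuity, we may take $\mu$ to have full support. Put $\alpha:=\min\{1,n\}/2$ and choose $\varepsilon\in(0,1/4]$ so small that
\begin{equation}\label{eq:eps}
\alpha(c+\eta)+c(n-\alpha)\frac{(1-\varepsilon)(1-2\varepsilon)}{1+\varepsilon}>cn.
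\end{equation}
For $L>0$, let $B:=(1-\varepsilon)c\mu_0L$ and $b_j:=L\,I_{0j}(G)$. Form $\cD_L$ by adding to $(\mu,u)$ one action, the \emph{bet}, which pays $B/\mu_0$ in state $0$ and $-Be^{b_j}/\mu_j$ in each state $j\ne0$. Betting on an event $\Gamma$ contributes
\begin{equation}\label{eq:bet}
B\Bigl[\Prob_0(\Gamma)-\sum_{j\ne0}e^{b_j}\Prob_j(\Gamma)\Bigr]
=B\,\E_0\Bigl[\one_\Gamma\Bigl(1-\sum_{j\ne0}e^{b_j-S_{0j}(T)}\Bigr)\Bigr]
\end{equation}
to the expected payoff.

\paragraph{The value of $\cG$.}
With probability $\alpha$, take one observation of $G'$ and choose the best original action. With probability $\delta:=(n-\alpha)/((1+\varepsilon)\mu_0L+C)$, run the test for state $0$ from Lemma~\ref{lem:test}, with source $G$ and levels $b_j$, and bet if it accepts. In all other cases take $a_0$.

For large $L$ we have $\alpha+\delta\le1$, and the expected sample size is at most $n$. By \eqref{eq:bet}, the payoff is at least $\alpha(c+\eta)+\delta B(1-2\varepsilon)$. This converges to the left side of \eqref{eq:eps}. Hence
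\begin{equation}\label{eq:Gside}
\liminf_{L\to\infty}V_n(\cG;\cD_L)>cn.
\end{equation}

\paragraph{The value of $\cF$.}
Take any policy for $\cF$ with $\E^\mu T\le n$, and fix an integer $t\ge1$. Let $R$ be the largest absolute payoff in the original table $u$. Apply Lemma~\ref{lem:gain} to the policy that stops at $T\wedge t$ and takes $a_0$ whenever the given policy bets or has not stopped. It shows that the original actions contribute at most
\begin{equation}\label{eq:orig}
c\,\E^\mu[T\wedge t]+R\,\Prob^\mu(T>t).
\end{equation}

Let $S:=\sum_j\pi_jS_{0j}$. The integrand in \eqref{eq:bet} is at most one, and it is positive only if $S(T)>LI$. With $\Delta:=S(T)-S(T\wedge t)$, the bet thus contributes at most
\[
B\,\Prob_0\bigl(S(T\wedge t)>\varepsilon LI\bigr)+B\,\Prob_0\bigl(\Delta>(1-\varepsilon)LI\bigr).
\]
Imagine that every member of $\cF$ produces an observation at each date, of which the policy sees one. Then $S(T\wedge t)$ is at most the sum of the absolute values of all $t|\cF|$ potential increments. This sum is integrable and does not depend on the policy. Since $B=O(L)$, the first term tends to zero as $L\to\infty$, uniformly over policies.

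For the second term, each increment of $S$ has conditional mean at most $I$ in state $0$, so $\E_0\Delta\le I\,\E_0(T-t)^+$. By convexity of the exponential,
\[
\E_0\Delta^-\le\E_0\bigl[e^{-\Delta}\one_{\{T>t\}}\bigr]\le\sum_j\pi_j\E_0\bigl[e^{-(S_{0j}(T)-S_{0j}(t))}\one_{\{T>t\}}\bigr]\le\Prob_0(T>t).
\]
Markov's inequality for $\Delta^+$ bounds the second term by $c\mu_0\bigl[\E_0(T-t)^++\Prob_0(T>t)/I\bigr]$. Adding \eqref{eq:orig} and using $\Prob^\mu(T>t)\le n/t$, we obtain
\[
\limsup_{L\to\infty}V_n(\cF;\cD_L)\le cn+(R+c/I)\,n/t.
\]
Since $t$ is arbitrary, the limit superior is at most $cn$. With \eqref{eq:Gside}, this gives $V_n(\cF;\cD_L)<V_n(\cG;\cD_L)$ for large $L$.\qed

\subsection{Proof of Corollary~\ref{cor:lossless}}

Theorem~\ref{thm:repro} gives a policy $(N,Y)$ that generates $G$ with $\E_iN\le1$ for all $i$. We have $\E_i[e^{-S_{ij}(N)}\mid Y]=(dG_j/dG_i)(Y)$. By Jensen's inequality and Wald's identity,
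\[
I_{ij}(G)\le\E_iS_{ij}(N)=I_{ij}(F)\,\E_iN\le I_{ij}(F).
\]
At a tie, Jensen's inequality is an equality. Strict convexity of $-\log$ then gives $e^{-S_{ij}(N)}=(dG_j/dG_i)(Y)$ almost surely in state $i$, and hence in every state.\qed

\subsection{Proof of Proposition~\ref{prop:connected}}

For $x\in\R^{K-1}$, put $x_0:=0$ and $s\cdot x:=\sum_js_jx_j$. Let $X_t:=(S_{j0}(t))_{j\ge1}$ under $F$, so that $\E_0e^{s\cdot X_1}=h_F(s)<1$.

Suppose $F$ large-budget dominates $G$. There is a tie, so condition (b) holds. Take the policy of Corollary~\ref{cor:lossless}. Summing its identity along paths of ties extends the identity to all pairs of states. Therefore $\E_0e^{s\cdot X_N}=h_G(s)$, and telescoping gives
\[
h_G(s)-1=(h_F(s)-1)\sum_{t\ge0}\E_0\bigl[e^{s\cdot X_t}\one_{\{N>t\}}\bigr].
\]
The interchange of sum and expectation is valid because $e^{s\cdot x}\le\sum_is_ie^{x_i}$ bounds the series by $\sum_is_i\E_iN$. So \eqref{eq:ratio} holds with $q:=\sum_t\Prob_0(X_t\in\cdot\,,N>t)$.

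Conversely, suppose \eqref{eq:ratio} holds. Let $s$ put weight $t$ on the uniform vector and $1-t$ on the vertex $i$. As $t\downarrow0$, convexity and monotone convergence give $(1-h_E(s))/t\to K^{-1}\sum_{j\ne i}I_{ij}(E)$ for $E=F,G$. Fatou's lemma and weak KL dominance then yield
\[
\int e^{x_i}q(dx)\le1\qquad\text{for every }i.
\]
In particular, the ratio in \eqref{eq:ratio} is at most one, so $h_F\le h_G$.

Let $f$ and $g$ be the state-$0$ laws of the vectors of log-likelihood ratios of $F$ and $G$, and let $\delta$ be the unit mass at the origin. By uniqueness of Laplace transforms, \eqref{eq:ratio} says that $g+q=\delta+q*f$. Integrating $x\mapsto U((\mu_ie^{x_i})_i)$ against both sides gives
\[
v(G;\mu,u)=\int v\bigl(F;(\mu_ie^{x_i})_i,u\bigr)\,q(dx)\le\|F\|_u\sum_i\mu_i\int e^{x_i}q(dx)\le\|F\|_u.
\]
Thus condition (b) of Theorem~\ref{thm:rank} holds.\qed

\section{Proof of Theorem~\ref{thm:small}}

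Let $\Sigma$ be the support of the prior, $L:=\log(1/c)$, and
\[
R_c(E):=\sum_i\mu_i\max_au(a,i)-W_c(E;\cD).
\]
If one action is optimal in all states of $\Sigma$, then $R_c=0$ for every source, so we exclude such problems. Finiteness of $\E_iT$ for $i\notin\Sigma$ can be ignored, since truncation at a late date changes a policy's payoff arbitrarily little.

\subsection{Part (a)}

Let $B(a)\ne\emptyset$ be the set of states in $\Sigma$ in which $a$ is not optimal. For $i\in\Sigma$, put
\[
t_i(E):=\min_{a:\,i\notin B(a)}\ \max_{j\in B(a)}1/I_{ij}(E).
\]

\begin{lemma}[First-order loss]\label{lem:first}
As $c\downarrow0$, $R_c(E)/(cL)\to\sum_{i\in\Sigma}\mu_it_i(E)$.
\end{lemma}

\begin{proof}
Let $a_i$ attain $t_i$, and let $\tau_i$ be the first time at which $S_{ij}\ge L$ for all $j\in B(a_i)$. Stop at $\min_{i\in\Sigma}\tau_i$ and take the corresponding action. In each state of $\Sigma$, the action is suboptimal with probability at most $Kc$. Lemma~\ref{lem:test}(i) then gives the upper bound.

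For the lower bound, take a policy $(T,\hat a)$ within $c$ of optimal. By the upper bound, $\Prob_j(\hat a=a)=O(cL)$ whenever $j\in B(a)$. Fix $i\in\Sigma$ and $\varepsilon\in(0,1/2)$, and let $m:=(1-2\varepsilon)Lt_i$. If $i\notin B(a)$, choose $j\in B(a)$ with $1/I_{ij}\ge t_i$. A change of measure gives
\[
\Prob_i(\hat a=a,\,T\le m)\le e^{(1-\varepsilon)L}\Prob_j(\hat a=a)+\Prob_i\Bigl(\max_{t\le m}S_{ij}(t)>(1-\varepsilon)L\Bigr).
\]
Both terms vanish, the second by the strong law. Actions with $i\in B(a)$ also have vanishing probability. Hence $\E_iT\ge(1-o(1))m$.
\end{proof}

For the problem of guessing between states $i$ and $j$, the limit is $\mu_i/I_{ij}+\mu_j/I_{ji}$. Letting $\mu_i\uparrow1$, as in LL, shows that small-cost dominance implies weak KL dominance.

Conversely, weak KL dominance gives $t_i(F)\le t_i(G)$ for all $i\in\Sigma$. The inequality is strict if no tie leads from $i$ to another state of $\Sigma$. When the ties are acyclic, such an $i$ exists. Then $R_c(F)<R_c(G)$ for small $c$.\qed

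\subsection{Part (b)}

Steps 1--5 treat $K=2$. We write $\delta$ for the unit mass at zero and $\hat\alpha(s):=\int e^{-sy}\alpha(y)\,dy$.

\paragraph{Step 1: A family of experiments.}
Let $\beta(y):=3\cdot30^3(30+y)^{-4}$ for $y>0$. This is a decreasing probability density with a finite second moment. It satisfies $\hat\beta(1)\le\beta(0+)=1/10$ and
\begin{equation}\label{eq:subexp}
(\beta*\beta)(y)\le2\beta(y/2)\le32\beta(y).
\end{equation}
Put $\gamma:=1/(1-\hat\beta(1))$. Call a probability density $\alpha$ on $(0,\infty)$ \emph{admissible} if $\beta/2\le\alpha\le2\beta$, $\hat\alpha(1)=\hat\beta(1)$, and $\alpha$ has the same mean as $\beta$. Write $\alpha^\flat(y):=e^y\alpha(-y)$ for $y<0$. For admissible $\alpha_0$ and $\alpha_1$, define a function $f$ on $\R$ by
\begin{equation}\label{eq:WH}
\delta-f=(\delta-\alpha_0)*(\delta-\alpha_1^\flat).
\end{equation}
Explicitly, for $y>0$,
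\begin{align*}
f(y)&=\alpha_0(y)-\int_0^\infty\alpha_0(y+z)e^{-z}\alpha_1(z)\,dz,\\
e^yf(-y)&=\alpha_1(y)-\int_0^\infty\alpha_1(y+z)e^{-z}\alpha_0(z)\,dz.
\end{align*}
Since $\alpha_i(y+z)\le4\alpha_i(y)$ and $\hat\alpha_i(1)\le1/10$, both expressions are positive and at most $2\beta(y)$. By \eqref{eq:WH}, $f(y)$ and $e^{-y}f(y)$ both integrate to one.

Let $E(\alpha_0,\alpha_1)$ be the experiment with these two densities in states $0$ and $1$. Its log-likelihood ratio is the signal $y$, which has a finite second moment in both states. Exchanging the states and reversing the sign of $y$ exchanges $\alpha_0$ and $\alpha_1$. Taking first moments in \eqref{eq:WH} shows that $I_{01}=I_{10}=\gamma^{-1}\int y\beta(y)\,dy$ for every experiment in the family.

\paragraph{Step 2: The one-sided problem.}
Let $\kappa(x):=\min\{1,e^x\}$. For admissible $\alpha$, define
\[
\Pi_\alpha:=\sum_{n\ge0}\alpha^{*n},\qquad r_\alpha:=\gamma\,\Pi_\alpha*\kappa.
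\]
The renewal measure $\Pi_\alpha$ is bounded on unit intervals, and $\int e^{-y}\Pi_\alpha(dy)=\gamma$. Hence
\begin{equation}\label{eq:rbounds}
0\le r_\alpha(x)\le C(1+x^+),\qquad r_\alpha(x)\le\gamma^2e^x\ \text{ with equality for }x\le0.
\end{equation}
By \eqref{eq:WH} and the monotonicity of $\kappa$,
\[
r_{\alpha_0}(x)-(f*r_{\alpha_0})(x)=\gamma\Bigl[\kappa(x)-\int_0^\infty\kappa(x+z)e^{-z}\alpha_1(z)\,dz\Bigr]\le1,
\]
with equality for $x\ge0$. Write $S:=S_{01}$. In state $0$, the process $t+r_{\alpha_0}(x-S(t))$ is therefore a submartingale, and it is a martingale until $S$ first reaches $[x,\infty)$. For every integrable stopping time $T$,
\begin{equation}\label{eq:verify}
r_{\alpha_0}(x)\le\E_0\bigl[T+r_{\alpha_0}(x-S(T))\bigr],
\end{equation}
with equality at that passage time. Optional stopping applies because, by \eqref{eq:rbounds}, the stopped process is dominated by a multiple of $1+|x|+T+\sum_{t\le T}|S(t)-S(t-1)|$, which is integrable. The symmetric statement holds in state $1$ for $\alpha_1$ and $-S$.

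\paragraph{Step 3: The loss in a decision problem.}
Let $\ell_1>0$ be the least loss in state $1$ among actions optimal in state $0$, and define $\ell_0$ symmetrically. Define $x_0$ and $x_1$ by
\[
\gamma^2e^{x_0}=\frac{\mu_1\ell_1}{\mu_0c},\qquad\gamma^2e^{x_1}=\frac{\mu_0\ell_0}{\mu_1c}.
\]
Then $x_0-L$ and $x_1-x_0$ do not depend on $c$, and $x_1-x_0$ can be any real number as $\cD$ varies. We claim that
\begin{equation}\label{eq:loss}
R_c\bigl(E(\alpha_0,\alpha_1)\bigr)/c=\mu_0r_{\alpha_0}(x_0)+\mu_1r_{\alpha_1}(x_1)+O(c^{1/3}).
\end{equation}
Let $\Gamma_i$ be the event that a policy's action is optimal in state $i$. By a change of measure, its total loss divided by $c$ is at least
\begin{equation}\label{eq:split}
\mu_0\E_0\bigl[T+\gamma^2e^{x_0-S(T)}\one_{\Gamma_0}\bigr]+\mu_1\E_1\bigl[T+\gamma^2e^{x_1+S(T)}\one_{\Gamma_1}\bigr].
\end{equation}
Equality holds if it uses only the two actions that define $\ell_0$ and $\ell_1$.

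For the upper bound, stop when $S$ leaves $(-x_1,x_0)$ and take the corresponding one of these actions. The first integrand in \eqref{eq:split} is at most $\tau+\gamma^2e^{x_0-S(\tau)}$, where $\tau$ is the passage time to $[x_0,\infty)$. By \eqref{eq:rbounds} and the equality case of \eqref{eq:verify}, this has mean $r_{\alpha_0}(x_0)$. The second integrand is treated symmetrically.

For the lower bound, take a policy within $c^2$ of optimal. By the upper bound, $\Prob_0(\Gamma_0^c)=O(cL)$. By \eqref{eq:rbounds} and \eqref{eq:verify},
\[
r_{\alpha_0}(x_0)\le\E_0\bigl[T+\gamma^2e^{x_0-S(T)}\one_{\Gamma_0}\bigr]+C\,\E_0\bigl[(1+|x_0|+S(T)^-)\one_{\Gamma_0^c}\bigr].
\]
Since $\E_0(S(T)^-)^2\le2\E_0e^{-S(T)}=2$, the Cauchy--Schwarz inequality bounds the last term by $O(L\sqrt{cL})=O(c^{1/3})$. State $1$ is symmetric. This proves \eqref{eq:loss}.

\paragraph{Step 4: Prescribing the remainder.}
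Let $d$ be a smooth function that vanishes on $(-\infty,1]$ and satisfies $|d'|+|d''|\le10^{-4}\beta$ on $(0,\infty)$. We construct an admissible $\alpha$ with
\begin{equation}\label{eq:prescribe}
r_\alpha=r_\beta+\gamma d.
\end{equation}
Put
\[
\xi:=d'-d'',\qquad\eta:=(\delta-\beta)*\xi,\qquad\zeta:=\sum_{n\ge1}(-\eta)^{*n},\qquad\alpha:=\beta-(\delta-\beta)*\zeta.
\]
By \eqref{eq:subexp}, $|\eta|\le0.0033\,\beta$ and $|\zeta|\le\sum_{n\ge1}32^{n-1}(0.0033)^n\beta\le0.0066\,\beta$. Thus $|\alpha-\beta|\le33\cdot0.0066\,\beta<\beta/2$. Since $\delta-\beta$ has total mass zero, $\alpha$ is a probability density. For $s>0$ we have $1-\hat\alpha=(1-\hat\beta)/(1+\hat\eta)$, that is,
\[
\frac1{1-\hat\alpha(s)}=\frac1{1-\hat\beta(s)}+\hat\xi(s).
\]
As $e^{-y}\xi(y)=-(e^{-y}d'(y))'$, we have $\hat\xi(1)=0$, and so $\hat\alpha(1)=\hat\beta(1)$. Multiplying the display by $s$ and letting $s\downarrow0$ shows that the means agree. Hence $\alpha$ is admissible. Uniqueness of Laplace transforms gives $\Pi_\alpha=\Pi_\beta+\xi$. Finally,
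\[
(\xi*\kappa)(x)=\int_{-\infty}^x\xi(y)\,dy+e^x\int_x^\infty e^{-y}\xi(y)\,dy=\bigl(d(x)-d'(x)\bigr)+d'(x)=d(x),
\]
which proves \eqref{eq:prescribe}. Note that $\alpha$ on $(0,x)$ depends only on $d$ on $(0,x)$.

\paragraph{Step 5: Encoding a tree.}
To each finite sequence $\sigma$ of natural numbers, assign concentric intervals
\[
J_\sigma:=[z_\sigma-w_\sigma,z_\sigma+w_\sigma],\qquad J_\sigma^+:=[z_\sigma-4w_\sigma,z_\sigma+4w_\sigma],\qquad w_\sigma>0.
\]
Do this so that $J^+_\emptyset=[-1,1]$ and the intervals $J_\tau^+$ of the immediate successors $\tau$ of $\sigma$ are disjoint subsets of $J_\sigma$. Enumerating the sequences, choose numbers $n_\sigma\ge10+w_\sigma^{-2}$ that increase along the enumeration, with gaps that are at least $10$ and tend to infinity.

Let $\psi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $(-2,2)$. For a tree $\cT$, define
\[
\chi_0(x):=1-\sum_{\text{all }\sigma}\psi\Bigl(\frac{x-n_\sigma}{w_\sigma}\Bigr),\qquad
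\chi_1(x):=1-\sum_{\sigma\in\cT}\psi\Bigl(\frac{x-n_\sigma-z_\sigma}{w_\sigma}\Bigr).
\]
In each sum the terms have disjoint supports, so $0\le\chi_i\le1$. Since $w_\sigma^{-2}\le n_\sigma$, the first two derivatives of $\chi_i$ are $O(x)$, uniformly in $\cT$. Set $d_i(x):=0$ for $x\le1$, and
\[
d_i(x):=\varepsilon\,(1-\psi(x))\,x^{-5}\bigl(\chi_i(x)-1/x\bigr)\qquad\text{for }x>1.
\]
Then $|d_i'|+|d_i''|\le C\varepsilon x^{-4}$ for $x>1$. So Step 4 applies for a small $\varepsilon>0$ that does not depend on $\cT$, and yields densities $\alpha_0$ and $\alpha_1$. Put $F:=E(\beta,\beta)$ and $G^\cT:=E(\alpha_0,\alpha_1)$. With $x:=x_0$ and $s:=x_1-x_0$, \eqref{eq:loss} and \eqref{eq:prescribe} give
\begin{equation}\label{eq:gap}
\frac{W_c(F;\cD)-W_c(G^\cT;\cD)}{\gamma c}=\mu_0d_0(x)+\mu_1d_1(x+s)+O(e^{-x/3}).
\end{equation}

Suppose $\cT$ has no infinite branch, and fix $\cD$. The sequences $\sigma\in\cT$ with $s\in J_\sigma^+$ form a chain, so there are finitely many. If $\chi_0(x)<1$ and $\chi_1(x+s)<1$, then $|x-n_\sigma|<2w_\sigma$ and $|x+s-n_\tau-z_\tau|<2w_\tau$ for some $\sigma$ and some $\tau\in\cT$. For large $x$, the growing gaps force $\sigma=\tau$, and then $s\in J_\sigma^+$. So for all large $x$, at least one of $\chi_0(x)$ and $\chi_1(x+s)$ equals one. The right side of \eqref{eq:gap} is then at least $\varepsilon x^{-5}(\min_i\mu_i-o(1))>0$. Thus $F$ small-cost dominates $G^\cT$.

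Suppose instead that $\cT$ has an infinite branch. The compact intervals $J_\sigma$ along it are nested and have a common point. Choose $\cD$ so that $s$ is this point. For $\sigma$ on the branch, consider the cost at which $x=n_\sigma$. There $\chi_0(x)=\chi_1(x+s)=0$, so the right side of \eqref{eq:gap} is $-\varepsilon x^{-6}(1+o(1))$. These costs tend to zero, so small-cost dominance fails.

If $\cT_m\to\cT$, the corresponding functions $d_1$ eventually agree on each bounded interval, and so do the densities $\alpha_1$. They are dominated by $2\beta$, so they converge in $L^1$. The formulas in Step 1 then show that $G^{\cT_m}\to G^\cT$ in total variation in both states.

\paragraph{Step 6: More states, and conclusion.}
For $K>2$, extend $F$ and $G^\cT$ by giving each new state the distribution of state $0$. The extensions have equal KL divergences. Let $P$ be a coin whose biases lie in $(0,1)$, agree in states $0$ and $1$, and are otherwise distinct. Replace $F$ by $F\otimes P\otimes P$ and $G^\cT$ by $G^\cT\otimes P$. These are sources with finite second moments, weak KL dominance holds, and the only ties are $(0,1)$ and $(1,0)$.

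If $\Sigma$ contains a state $k\ge2$, no tie leads from $k$, so Lemma~\ref{lem:first} shows that the first source is strictly better at small costs. If $\Sigma\subseteq\{0,1\}$, the coins are uninformative and Step 5 applies unchanged.

The trees with an infinite branch form a complete analytic set, which is not Borel (Kechris, 1995, Theorem 27.1). Its complement is the preimage, under the Borel map $\cT\mapsto G^\cT$, of the set of sources that $F$ small-cost dominates. Hence that set is not Borel.\qed

\end{document}
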